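# A Short Proof of the Quadratic Programming Solution to the $\mathcal H_2$ Problem with Quadratically Invariant Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lamperski and Doyle reduced the discrete-time output feedback $\mathcal H_2$ problem with communication delays to a finite-dimensional quadratic program. Their theorem concerns strictly proper rational controllers, a plant satisfying the standard LQG assumptions, and a quadratically invariant delay pattern in which every measurement is shared after finitely many steps. This note gives a short, self-contained proof under the same hypotheses. The Youla parameter is defined as the closed-loop map multiplied by two constant matrices. Completing the square on each side of that map makes the cost diagonal in the coefficients of the parameter, and the theorem follows by truncation.

## I. Introduction

When the stations of a decentralized controller exchange measurements over a strongly connected network, the delays restrict only the first $N$ impulse response coefficients of the controller. Theorem 3 of Lamperski and Doyle [1] states that, under quadratic invariance and the standard LQG assumptions, the best strictly proper controller is the centralized one corrected by a finite impulse response (FIR) term. That term solves a quadratic program. This note proves the theorem by a more direct route.

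### A. Contributions

The proof in [1] invokes the Youla parametrization to reach a model matching problem, and computes state-space realizations of its three transfer matrices. It then solves an optimality condition for the tail of the parameter. This step relies on three identities for products of those matrices with their conjugates, which come from a general Lyapunov equation formula. The calculations behind the identities are omitted in [1].

The present proof works with the closed-loop map $\Phi$ from state and measurement disturbances to the state and the input. The closed-loop transfer matrix $T$ and the Youla parameter $Q$ are

$$
T=\begin{bmatrix}C_1&D_{12}\end{bmatrix}\Phi\begin{bmatrix}B_1\\ D_{21}\end{bmatrix},
\qquad
Q=\begin{bmatrix}K&-I\end{bmatrix}\Phi\begin{bmatrix}-L\\ I\end{bmatrix},
$$

where $K$ and $L$ are the regulator and filter gains. One completion of the square exchanges the left factors, and its transpose exchanges the right factors. Thus $\|T\|^2$ is a constant plus a weighted sum of squares of the coefficients of $Q$. The delays constrain only the first $N$ coefficients, so the others vanish at the optimum.

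No Bezout identity, model matching realization, conjugate system, Lyapunov equation or optimality condition is needed. The parametrization and the required property of quadratic invariance are proved here, as is feasibility of the quadratic program. The only outside facts used are elementary realization theory and the existence of the stabilizing Riccati solutions that appear in the statement of the theorem.

### B. Related Work

The closest work is [1] and its precursor [2], which treats stable plants by spectral factorization. The theorem is restated and applied to network design in [3]. We know of no other proof of it. The way the delay constraint is imposed on the parameter below is that of [1], which adapts [4]. The power series argument of Lemma A.2 is due to Rotkowitz and Lall [5].

The map $\Phi$ and its two affine identities come from the system level approach of Wang, Matni and Doyle [6]. Zheng et al. [7] give affine formulas relating $\Phi$ to the Youla parameter [8] of a general coprime factorization. For the observer-based factorization, the formula with constant factors displayed above suffices.

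The decomposition of the cost is classical in centralized control [9], [10]. Completing the square is the standard tool of LQG theory [11], and transforming a problem by the control Riccati equation and then by its dual is the method of Trentelman and Stoorvogel [12]. No novelty is claimed for these ingredients. The contribution is to combine them on the single matrix $\Phi$, which gives a short and complete proof of the theorem of [1].

### C. Overview

Section II fixes the problem. Section III defines the parameter and expresses stability and the delay constraint through it. Section IV proves the theorem, Section V checks the cost formula on an example, and Section VI concludes. Two standard lemmas are proved in the appendix.

## II. Problem

The notation and hypotheses follow [1].

### A. Preliminaries

Let $\mathcal R_p$ denote the proper real rational transfer matrices. Each $F\in\mathcal R_p$ has an expansion $F=\sum_{i\ge0}z^{-i}F_i$ at infinity, and is strictly proper if $F_0=0$. It is *stable* if it has no pole in $|z|\ge1$. A square constant matrix is stable if it has no eigenvalue there. The $\mathcal H_2$ norm of a stable $F$ is given by

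$$
\|F\|^2=\sum_{i\ge0}\operatorname{Tr}(F_i^{\mathsf T}F_i).
$$

Fix $N\ge1$. Let $\mathcal{RX}$ be the space of real FIR matrices $\sum_{i=1}^Nz^{-i}V_i$ with the dimensions of the controller. For any strictly proper $F$, stable or not, write $\mathbb P_{\mathcal X}F=\sum_{i=1}^Nz^{-i}F_i$ for its truncation.

### B. Formulation

The plant is

$$
G=\left[\begin{array}{c|cc}A&B_1&B_2\\ \hline C_1&0&D_{12}\\ C_2&D_{21}&0\end{array}\right]
=\begin{bmatrix}G_{11}&G_{12}\\ G_{21}&G_{22}\end{bmatrix}.
$$

The triples $(A,B_1,C_1)$ and $(A,B_2,C_2)$ are assumed stabilizable and detectable, and

$$
D_{12}^{\mathsf T}\begin{bmatrix}C_1&D_{12}\end{bmatrix}=\begin{bmatrix}0&I\end{bmatrix},\qquad
D_{21}\begin{bmatrix}B_1^{\mathsf T}&D_{21}^{\mathsf T}\end{bmatrix}=\begin{bmatrix}0&I\end{bmatrix}.
\tag{1}
$$

The delay pattern is the subspace

$$
\mathcal S=\mathcal Y\oplus z^{-(N+1)}\mathcal R_p,\qquad
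\mathcal Y=\bigoplus_{i=1}^Nz^{-i}\mathcal Y_i\subset\mathcal{RX},
\tag{2}
$$

where each $\mathcal Y_i$ is a subspace of real matrices, such as a sparsity pattern. Thus a strictly proper $F$ lies in $\mathcal S$ exactly when $\mathbb P_{\mathcal X}F\in\mathcal Y$. The pattern is assumed *quadratically invariant*: $\mathcal KG_{22}\mathcal K\in\mathcal S$ whenever $\mathcal K\in\mathcal S$.

A controller $\mathcal K$ is *stabilizing* if the closed-loop state matrix, formed with a minimal realization of $\mathcal K$, is stable. With $T=G_{11}+G_{12}\mathcal K(I-G_{22}\mathcal K)^{-1}G_{21}$, the problem is

$$
\min\ \|T\|^2\quad\text{over stabilizing }\mathcal K\in\mathcal S.
\tag{3}
$$

## III. Decentralized Stabilization

This section reads the Youla parameter off the closed-loop map.

### A. The Closed-Loop Map

For a strictly proper $\mathcal K$, consider the loop

$$
zx=Ax+B_2u+\delta_x,\qquad y=C_2x+\delta_y,\qquad u=\mathcal Ky,
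\tag{4}
$$

in which the signals may be rational matrices. The unique solution has $x=(zI-A-B_2\mathcal KC_2)^{-1}(\delta_x+B_2\mathcal K\delta_y)$. Hence the map $\Phi$ from $(\delta_x,\delta_y)$ to $(x,u)$ is strictly proper. It is stable exactly when $\mathcal K$ is stabilizing (Lemma A.1), and

$$
T=\begin{bmatrix}C_1&D_{12}\end{bmatrix}\Phi\begin{bmatrix}B_1\\ D_{21}\end{bmatrix}.
$$

The map satisfies

$$
\begin{bmatrix}zI-A&-B_2\end{bmatrix}\Phi=\begin{bmatrix}I&0\end{bmatrix},
\qquad
\Phi\begin{bmatrix}zI-A\\ -C_2\end{bmatrix}=\begin{bmatrix}I\\ 0\end{bmatrix}.
\tag{5}
$$

The first identity is the state equation. The second holds because $x=I$, $y=0$, $u=0$ solves (4) when $\delta_x=zI-A$ and $\delta_y=-C_2$.

### B. All Stabilizing Decentralized Controllers

Let $K$ and $L$ be gains for which $A+B_2K$ and $A+LC_2$ are stable. The coprime factors that appear in the theorem of [1] are

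$$
\begin{aligned}
\begin{bmatrix}\hat M&\hat Y\\ \hat N&\hat X\end{bmatrix}
&=I+\begin{bmatrix}K\\ C_2\end{bmatrix}(zI-A-B_2K)^{-1}\begin{bmatrix}B_2&-L\end{bmatrix},\\
\tilde M&=I+C_2(zI-A-LC_2)^{-1}L=\big(I-C_2(zI-A)^{-1}L\big)^{-1}.
\end{aligned}
\tag{6}
$$

Define the *parameter* of a strictly proper controller $\mathcal K$ to be

$$
Q=\begin{bmatrix}K&-I\end{bmatrix}\Phi\begin{bmatrix}-L\\ I\end{bmatrix}.
$$

**Theorem 1.** *Under the assumptions of Section II-B, the following hold.*

*(a) The map $\mathcal K\mapsto Q$ is a bijection of the strictly proper rational matrices, with*

$$
\mathcal K=(\hat Y-\hat MQ)(\hat X-\hat NQ)^{-1},\qquad
\mathcal K(I-G_{22}\mathcal K)^{-1}=(\hat Y-\hat MQ)\tilde M.
\tag{7}
$$

*(b) $\mathcal K$ is stabilizing if and only if $Q$ is stable.*

*(c) $\mathcal K\in\mathcal S$ if and only if the truncation $V=\mathbb P_{\mathcal X}Q$ satisfies*

$$
\mathbb P_{\mathcal X}\big((\hat Y-\hat MV)\tilde M\big)\in\mathcal Y.
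\tag{8}
$$

*Proof.* (a) Take $\delta_x=-L$ and $\delta_y=I$ in (4), so that $Q=Kx-u$. This relation and the first two equations of (4) are together equivalent to

$$
x=-(zI-A-B_2K)^{-1}(B_2Q+L),\qquad u=\hat Y-\hat MQ,\qquad y=\hat X-\hat NQ.
$$

For every strictly proper $Q$, these formulas give a strictly proper $u$ and $y(\infty)=I$. So exactly one controller satisfies the remaining equation of (4), namely the strictly proper $\mathcal K=uy^{-1}$. Eliminating $x$ from (4) gives

$$
(I-G_{22}\mathcal K)y=I-C_2(zI-A)^{-1}L=\tilde M^{-1},
$$

and so $\mathcal K(I-G_{22}\mathcal K)^{-1}=\mathcal Ky\tilde M=u\tilde M$.

(b) If $\Phi$ is stable, so is $Q$. For the converse, (5) gives

$$
\begin{bmatrix}zI-A&-B_2\\ K&-I\end{bmatrix}\Phi\begin{bmatrix}zI-A&-L\\ -C_2&I\end{bmatrix}
=\begin{bmatrix}zI-A&-L\\ K&Q\end{bmatrix}.
$$

The factors beside $\Phi$ have determinants $\pm\det(zI-A-B_2K)$ and $\det(zI-A-LC_2)$, which do not vanish in $|z|\ge1$. Thus $\Phi$ has no pole there if $Q$ has none.

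(c) By Lemma A.2 and (7), $\mathcal K\in\mathcal S$ if and only if $(\hat Y-\hat MQ)\tilde M\in\mathcal S$. This is (8), because $\hat M(Q-V)\tilde M\in z^{-(N+1)}\mathcal R_p$. ∎

## IV. Results

This section chooses the gains by Riccati equations and proves the main theorem.

### A. Completing the Square

Under the assumptions of Section II-B, the equations

$$
\begin{aligned}
X&=C_1^{\mathsf T}C_1+A^{\mathsf T}XA-K^{\mathsf T}\Omega K,
&\Omega&=I+B_2^{\mathsf T}XB_2,
&K&=-\Omega^{-1}B_2^{\mathsf T}XA,\\
Y&=B_1B_1^{\mathsf T}+AYA^{\mathsf T}-L\Psi L^{\mathsf T},
&\Psi&=I+C_2YC_2^{\mathsf T},
&L&=-AYC_2^{\mathsf T}\Psi^{-1}
\end{aligned}
\tag{9}
$$

have positive semidefinite solutions $X$ and $Y$ for which $A+B_2K$ and $A+LC_2$ are stable [10]. These gains are used from now on.

**Lemma 1.** *Let $W$ be stable and strictly proper, and let $E$ be a constant matrix.*

*(a) If $\begin{bmatrix}zI-A&-B_2\end{bmatrix}W=E$, then*

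$$
\big\|\begin{bmatrix}C_1&D_{12}\end{bmatrix}W\big\|^2
=\operatorname{Tr}(E^{\mathsf T}XE)+\big\|\Omega^{1/2}\begin{bmatrix}K&-I\end{bmatrix}W\big\|^2 .
$$

*(b) If $W\begin{bmatrix}zI-A\\ -C_2\end{bmatrix}=E$, then*

$$
\left\|W\begin{bmatrix}B_1\\ D_{21}\end{bmatrix}\right\|^2
=\operatorname{Tr}(EYE^{\mathsf T})+\left\|W\begin{bmatrix}-L\\ I\end{bmatrix}\Psi^{1/2}\right\|^2 .
$$

*Proof.* By (1), the three equations in the first line of (9) are the blocks of the identity

$$
\begin{bmatrix}C_1^{\mathsf T}\\ D_{12}^{\mathsf T}\end{bmatrix}\begin{bmatrix}C_1&D_{12}\end{bmatrix}
+\begin{bmatrix}A^{\mathsf T}\\ B_2^{\mathsf T}\end{bmatrix}X\begin{bmatrix}A&B_2\end{bmatrix}
=\begin{bmatrix}X&0\\0&0\end{bmatrix}
+\begin{bmatrix}K^{\mathsf T}\\ -I\end{bmatrix}\Omega\begin{bmatrix}K&-I\end{bmatrix}.
$$

Let $x$ and $u$ be the two block rows of $W$. Evaluating these quadratic forms on each coefficient of $W$ and summing gives

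$$
\|C_1x+D_{12}u\|^2+\|X^{1/2}(Ax+B_2u)\|^2=\|X^{1/2}x\|^2+\|\Omega^{1/2}(Kx-u)\|^2 .
$$

By hypothesis, $zx$ is the sum of the constant $E$ and the strictly proper matrix $Ax+B_2u$. Hence

$$
\|X^{1/2}x\|^2=\operatorname{Tr}(E^{\mathsf T}XE)+\|X^{1/2}(Ax+B_2u)\|^2,
$$

and (a) follows. Part (b) is (a) for $W^{\mathsf T}$ and $E^{\mathsf T}$, with $(A,B_2,C_1,D_{12},X,K,\Omega)$ replaced by $(A^{\mathsf T},C_2^{\mathsf T},B_1^{\mathsf T},D_{21}^{\mathsf T},Y,L^{\mathsf T},\Psi)$. ∎

### B. Quadratic Programming Formulation

Set $P_{11}=G_{11}+G_{12}\hat Y\tilde MG_{21}$. By (7), this is the closed-loop transfer matrix $T$ for $Q=0$.

**Theorem 2** (Lamperski and Doyle [1, Theorem 3]). *Under the assumptions of Section II-B, form the factors (6) from the gains (9). The quadratic program*

$$
\min_{V\in\mathcal{RX}}\ \|\Omega^{1/2}V\Psi^{1/2}\|^2
\quad\text{s.t.}\quad
\mathbb P_{\mathcal X}\big((\hat Y-\hat MV)\tilde M\big)\in\mathcal Y
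\tag{10}
$$

*has a unique solution $V^*$, and*

$$
\mathcal K^*=(\hat Y-\hat MV^*)(\hat X-\hat NV^*)^{-1}
$$

*is the unique solution of (3). The optimal cost is $\|P_{11}\|^2+\|\Omega^{1/2}V^*\Psi^{1/2}\|^2$.*

*Proof.* Let $\mathcal K$ be strictly proper and stabilizing, so that $\Phi$ is stable. By (5), Lemma 1(a) applies to $W=\Phi\begin{bmatrix}B_1\\ D_{21}\end{bmatrix}$ with $E=B_1$. Likewise, Lemma 1(b) applies to $W=\Omega^{1/2}\begin{bmatrix}K&-I\end{bmatrix}\Phi$ with $E=\Omega^{1/2}K$. Using them in turn,

$$
\begin{aligned}
\|T\|^2
&=\operatorname{Tr}(B_1^{\mathsf T}XB_1)+\left\|\Omega^{1/2}\begin{bmatrix}K&-I\end{bmatrix}\Phi\begin{bmatrix}B_1\\ D_{21}\end{bmatrix}\right\|^2\\
&=\operatorname{Tr}(B_1^{\mathsf T}XB_1)+\operatorname{Tr}(\Omega KYK^{\mathsf T})+\|\Omega^{1/2}Q\Psi^{1/2}\|^2 .
\end{aligned}
\tag{11}
$$

The case $Q=0$ shows that the two traces sum to $\|P_{11}\|^2$.

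By Theorem 1, problem (3) is therefore the minimization of

$$
\|P_{11}\|^2+\sum_{i\ge1}\|\Omega^{1/2}Q_i\Psi^{1/2}\|^2
$$

over stable, strictly proper $Q$ whose truncation satisfies (8). Replacing such a $Q$ by its truncation keeps it admissible. Since $\Omega$ and $\Psi$ are positive definite, it also strictly lowers the cost unless $Q\in\mathcal{RX}$ already. The problem that remains is (10).

Finally, (10) is feasible: the controller $\mathcal K=0$ lies in $\mathcal S$, so by Theorem 1(c), which does not require stability, the truncation of its parameter satisfies (8). A positive definite quadratic form has exactly one minimizer on a nonempty finite-dimensional affine set. ∎

*Remark.* The problem displayed in [1] does not list stabilization as a constraint, although the derivation there ranges over stabilizing controllers. The two readings agree, because stability of $T$ forces stability of $\Phi$. Indeed, (5) gives

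$$
\begin{bmatrix}zI-A&-B_2\\ C_1&D_{12}\end{bmatrix}\Phi\begin{bmatrix}zI-A&B_1\\ -C_2&D_{21}\end{bmatrix}
=\begin{bmatrix}zI-A&B_1\\ C_1&T\end{bmatrix}.
$$

For $|z|\ge1$ the left factor is injective: a null vector $(x,u)$ has $u=0$ by (1), and then $x=0$ by detectability of $(C_1,A)$. Dually, the right factor is surjective. The leading Laurent coefficient of $\Phi$ at a pole in this region would therefore survive both multiplications and produce a pole of $T$.

## V. Numerical Example

The constant in (11) can be checked by hand on the three-player chain of [1]. There $B_2=C_2=B_1B_1^{\mathsf T}=C_1^{\mathsf T}C_1=I$, and $A$ is symmetric with eigenvalues $1.5+\sqrt2$, $1.5$ and $1.5-\sqrt2$. In an eigenbasis of $A$ both Riccati equations are diagonal. An eigenvalue $a$ gives the entry $\xi=(a^2+\sqrt{a^4+4})/2$ of $X=Y$, and contributes $\xi+a^2\xi^3/(1+\xi)$ to $\|P_{11}\|^2$.

The three contributions are approximately $572.508$, $13.908$ and $1.007$. Thus $\|P_{11}\|\approx24.24$, consistent with the centralized norm $24.236$ reported in [1].

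## VI. Conclusion

The theorem of [1] rests on two facts about the Youla parameter built from the LQG gains. The cost weighs its coefficients separately, and the delay pattern (2) restricts only the first $N$ of them. Both are short consequences of writing the parameter as the closed-loop map between two constant matrices. Quadratic invariance is used once, to make the restriction affine. The recursive method of [1] for solving (10) applies unchanged and has not been revisited here.

## Appendix

Both lemmas are known. Their proofs are included to keep the argument self-contained.

**Lemma A.1.** *A strictly proper $\mathcal K$ is stabilizing if and only if $\Phi$ is stable.*

*Proof.* Let $(A_c,B_c,C_c)$ be a minimal realization of $\mathcal K$. The realization

$$
\big(\operatorname{diag}(A,A_c),\ \operatorname{diag}(I,B_c),\ \operatorname{diag}(I,C_c)\big)
$$

is then minimal. Closing it with the static output feedback $\begin{bmatrix}0&B_2\\ C_2&0\end{bmatrix}$ gives a realization of $\Phi$ whose state matrix is the closed-loop state matrix. Static output feedback preserves controllability and observability, so the eigenvalues of that matrix are exactly the poles of $\Phi$. ∎

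**Lemma A.2.** *Let $\mathcal S$ have the form (2) and be quadratically invariant. For a strictly proper $\mathcal K$, put $H=\mathcal K(I-G_{22}\mathcal K)^{-1}$. Then $\mathcal K\in\mathcal S$ if and only if $H\in\mathcal S$.*

*Proof.* Let $\mathcal K\in\mathcal S$ and $H^{(j)}=\mathcal K(G_{22}\mathcal K)^j$. The identity

$$
2H^{(j+1)}=(\mathcal K+H^{(j)})G_{22}(\mathcal K+H^{(j)})-\mathcal KG_{22}\mathcal K-H^{(j)}G_{22}H^{(j)}
$$

shows by induction that every $H^{(j)}$ lies in $\mathcal S$. Therefore

$$
H=\sum_{j=0}^{N-1}H^{(j)}+H(G_{22}\mathcal K)^N\in\mathcal S,
$$

since the last term lies in $z^{-(N+1)}\mathcal R_p$. For the converse, apply the same argument to $\mathcal K=H(I+G_{22}H)^{-1}$, with $-G_{22}$ in place of $G_{22}$. ∎
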